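# Necessary Conditions and Sharp Volume Bounds for Robust Tracking Commitment under Nested Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—In robust tracking commitment, a set of uncertain trajectories is certified by writing it as the image of a fixed initial set under a modifier function that preserves the information structure. The known conditions are only sufficient. For polytopic constraints, nested information and Borel policies, we show that they are also necessary for sets of positive volume, up to an arbitrarily small volume. Under the same assumptions we bound the loss of convex approximations, measuring a set in $\mathbb R^n$ by the $n$th root of its volume. Affine policies and modifiers lose at most a factor $n$ for every convex initial set. For a ball and $m$ scalar inputs, their worst-case loss has exact order $\min\{n,\sqrt{n\log(2+m/n)}\}$. A convex program with $(d+1)^n$ scenarios loses at most a factor $\exp(\pi^2/(d+1)^2)$. For every non-nested information structure, the loss with a box as initial set is unbounded, even with nonlinear modifiers.

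**Index Terms**—tracking, robust control, adjustable uncertainty sets, information structures, affine policies

## I. Introduction

A provider of reserves to the power grid must announce in advance which reference trajectories it can follow. It then has to follow any of them without knowing the rest of the trajectory. The provider therefore wants the largest set of references that some causal controller can track.

Bitlislioğlu, Gorecki and Jones [1] turn this search over sets into a search over functions. They fix an initial set and optimize jointly over a policy and a *modifier* that reshapes the set. Their main theorem gives sufficient conditions for the reshaped set to be causally admissible, and affine functions lead to a convex program. They leave open how much is lost by the sufficient conditions and by the restriction to affine functions.

Related methods also provide inner approximations. Zhang et al. [2] treat stagewise affine images of product sets and allow singular maps. Zhen and den Hertog [3] use decision rules to inscribe ellipsoids in a projected polytope, with upper bounds computed for each instance. In flexibility aggregation, volume is maximized over affine images of a base polytope [4] or over a family of deformed polytopes [5]. Furieri et al. [6] characterize the sparsity patterns for which a factored linear controller keeps its structure. We are not aware of an a priori guarantee in this literature that compares the committed set with all causally admissible sets.

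Without control inputs, such guarantees are classical. John's theorem and its extension to pairs of convex bodies [7] give the factor $n$ for affine images, and Ball [8] obtains the order $\sqrt n$ for ellipsoids. These results do not cover the tracking problem. An admissible set need not be convex, and an ellipsoid of feasible references need not admit a causal policy, or an affine one.

This paper makes three contributions for polytopic constraints.

1. For nested information, we prove a converse of [1, Theorem 1] that is exact up to arbitrarily small volume (Theorem 1).
2. Again for nested information, we bound the loss of affine and piecewise multi-affine functions against all Borel sets and policies (Theorems 2 and 3), and show that the affine bounds are sharp (Theorem 5).
3. We show that nestedness cannot be dropped (Theorem 4).

Section II states the problem, and Section III proves the converse. Section IV treats convex approximations, and Section V gives worst-case examples. Technical proofs are collected in the appendices.

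*Notation:* We write $[n]=\{1,\dots,n\}$ and $x_{<k}=(x_1,\dots,x_{k-1})$. The Euclidean norm is $|\cdot|$, the unit ball of $\mathbb R^n$ is $\mathbb B$, and $\mathbb K=[0,1]^n$. The *size* of $\Xi\subset\mathbb R^n$ is $v(\Xi)=\operatorname{vol}(\Xi)^{1/n}$. Recall that $v(\mathbb B)\le\sqrt{2\pi e/n}$. Sets and policies are Borel unless stated otherwise.

## II. Problem Formulation

### A. Constraints and information structures

Consider a linear system over a finite horizon, with polytopic constraints on states, inputs and tracking error. Collect all $m\ge1$ scalar inputs in $u$, and the $n$ uncertain scalars whose range is to be chosen in $\xi$. Eliminating the states gives the feasibility set

$$\mathcal Q=\{z=(u,\xi)\in\mathbb R^{m+n}\mid g_j^Tz\le q_j,\ j\in[n_c]\}.$$

Throughout, $\mathcal Q$ is nonempty and bounded. Disturbances with a fixed range are added in Section IV-C.

An *information structure* is a family $\mathcal I=(\mathcal I_i)_{i\in[m]}$ of subsets of $[n]$. The class $\mathcal F(\mathcal I)$ consists of the maps on $\mathbb R^n$ whose $i$th component depends only on the coordinates in $\mathcal I_i$.

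**Definition 1.** A set $\Xi$ is *causally admissible* if some $\boldsymbol\pi\in\mathcal F(\mathcal I)$ satisfies $(\boldsymbol\pi(\xi),\xi)\in\mathcal Q$ for all $\xi\in\Xi$. The structure $\mathcal I$ is *nested* if its sets are totally ordered by inclusion.

Any central controller that remembers its observations has nested information, whatever its delays and forecasts.

Let $O_k=\{i\mid k\in\mathcal I_i\}$ be the set of inputs that observe $\xi_k$. The information structure for modifiers in [1, (21)] can be written as

$$\hat{\mathcal I}_l=\{k\mid O_l\subseteq O_k\},\qquad l\in[n].$$

Coordinates with the same $O_k$ form a *block*. We number the coordinates so that blocks are consecutive and the cardinality of $O_k$ is nonincreasing. Then $\hat{\mathcal I}_l$ consists of the block of $l$ and some earlier blocks. For nested $\mathcal I$ we have $O_1\supseteq\dots\supseteq O_n$. Hence, for some integers $\tau_i\ge0$,

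$$\mathcal I_i=[\tau_i],\qquad [l]\subseteq\hat{\mathcal I}_l. \tag{1}$$

### B. Certificates

An *initial set* $\hat\Xi\subset\mathbb R^n$ is a compact set with nonempty interior.

**Definition 2.** A *certificate* over $\hat\Xi$ consists of a policy $\hat{\boldsymbol\pi}\in\mathcal F(\mathcal I)$ and a continuous bijection $\boldsymbol\nu\in\mathcal F(\hat{\mathcal I})$ of $\mathbb R^n$ such that $(\hat{\boldsymbol\pi}(x),\boldsymbol\nu(x))\in\mathcal Q$ for all $x\in\hat\Xi$.

**Proposition 1** ([1, Corollary 1 and Theorem 1])**.** *For every certificate, $\boldsymbol\nu^{-1}\in\mathcal F(\hat{\mathcal I})$, and $\boldsymbol\nu(\hat\Xi)$ is causally admissible with the policy $\hat{\boldsymbol\pi}\circ\boldsymbol\nu^{-1}$.*

Let $v^\star$ be the supremum of the sizes of causally admissible sets. Let $v_{\rm cert}(\hat\Xi)$ be the supremum of $v(\boldsymbol\nu(\hat\Xi))$ over all certificates, and $v_{\rm aff}(\hat\Xi)$ the supremum over those with $\hat{\boldsymbol\pi}$ and $\boldsymbol\nu$ affine. An empty supremum is zero. Proposition 1 gives

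$$v_{\rm aff}(\hat\Xi)\le v_{\rm cert}(\hat\Xi)\le v^\star .$$

Translating or positively scaling $\hat\Xi$ does not change these values.

## III. Exactness of the Commitment Conditions

In this section $\mathcal I$ is nested. We call $\boldsymbol\nu$ *increasing triangular* if it is continuous and each $\boldsymbol\nu_k$ depends only on $x_1,\dots,x_k$ and is an increasing bijection of $\mathbb R$ in $x_k$. Such a map is a bijection, and it lies in $\mathcal F(\hat{\mathcal I})$ by (1). Unlike general bijections, these maps form a convex class.

### A. Modifiers defined on a scenario tree

Fix $p_1,\dots,p_d>0$ with sum one, and put $p_0=p_{d+1}=0$. Let $\beta_0,\dots,\beta_d$ be the piecewise linear hat functions on $[0,1]$ with nodes $t_j=p_0+\dots+p_j$. Their integrals are $\omega_j=(p_j+p_{j+1})/2$. The cells

$$\Delta_j=[t_j-p_j/2,\ t_j+p_{j+1}/2]$$

tile $[0,1]$ and have lengths $\omega_j$. For a multi-index $\alpha$, the symbols $\beta_\alpha$, $\omega_\alpha$ and $\Delta_\alpha$ denote the corresponding products.

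A *feasible tree* is a family $z(\alpha)=(u(\alpha),\xi(\alpha))\in\mathcal Q$, indexed by $\alpha\in\{0,\dots,d\}^n$, with three properties:

- $u_i(\alpha)$ depends only on $\alpha_1,\dots,\alpha_{\tau_i}$;
- $\xi_k(\alpha)$ depends only on $\alpha_1,\dots,\alpha_k$;
- the increments $\ell_k(\alpha_{<k},j)=\xi_k(\alpha_{<k},j)-\xi_k(\alpha_{<k},j-1)$ are positive.

These are linear conditions. We assign to a tree the concave objective

$$\Psi=\sum_{k=1}^n\sum_{\alpha_{<k}}\omega_{\alpha_{<k}}\sum_{j=1}^dp_j\log\frac{\ell_k(\alpha_{<k},j)}{p_j}. \tag{2}$$

**Lemma 1.** *For a feasible tree, the interpolant $(\hat{\boldsymbol\pi},\boldsymbol\nu)=\sum_\alpha z(\alpha)\beta_\alpha$ extends to a certificate over $\mathbb K$ with $\hat{\boldsymbol\pi}$ continuous and $\boldsymbol\nu$ increasing triangular. Moreover,*

$$\Psi\le\int_{\mathbb K}\log\det\nabla\boldsymbol\nu\le\log\operatorname{vol}\boldsymbol\nu(\mathbb K).$$

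In the other direction, every admissible set gives a good tree. We average the triangular rearrangement of Knothe and Rosenblatt [9], [10] over the cells. The loss is governed by

$$\gamma(p)=\sum_{j=0}^d\frac{(p_{j+1}-p_j)^2}{2(p_j+p_{j+1})},$$

which equals $1/d$ for uniform $p$.

**Lemma 2.** *Let $\Xi$ have positive volume and be causally admissible with policy $\boldsymbol\pi$. There is a map $T$, independent of $p$, that carries the uniform distribution on $\mathbb K$ to that on $\Xi$ and has the following property. The averages of $(\boldsymbol\pi\circ T,T)$ over the cells $\Delta_\alpha$ form a feasible tree, and*

$$\Psi\ge\log\operatorname{vol}\Xi-n\gamma(p).$$

Both lemmas are proved in Appendix A.

### B. Necessary and sufficient conditions for causal admissibility

**Theorem 1.** *Let $\mathcal I$ be nested and let $\hat\Xi$ be any initial set. For a set $\Xi$ of positive volume, the following are equivalent.*

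*(i) $\Xi$ is causally admissible after removal of a null set.*

*(ii) For every $\varepsilon>0$, some certificate over $\hat\Xi$ satisfies $\operatorname{vol}(\Xi\setminus\boldsymbol\nu(\hat\Xi))<\varepsilon$.*

*In (ii) one can take $\hat{\boldsymbol\pi}$ continuous and $\boldsymbol\nu$ increasing triangular. In particular, $v_{\rm cert}(\hat\Xi)=v^\star$.*

*Proof.* (i)⇒(ii). Subsets of admissible sets are admissible. By inner regularity, we may therefore assume that $\Xi$ is compact and admissible. Choose an open $U\supset\Xi$ with $\operatorname{vol}U<\operatorname{vol}\Xi+\varepsilon$. For uniform $p$, Lemmas 1 and 2 give certificates $(\hat{\boldsymbol\pi}^d,\boldsymbol\nu^d)$ over $\mathbb K$.

The operator that interpolates cell averages is a contraction on $L_1(\mathbb K)$, because $\int\beta_\alpha=\operatorname{vol}\Delta_\alpha$. As $d\to\infty$, it converges to the identity on continuous functions, hence on all of $L_1$. Thus $\boldsymbol\nu^d\to T$ in $L_1$. Since $\Xi$ has positive distance from the complement of $U$, the set $A_d=\{x\in\mathbb K\mid\boldsymbol\nu^d(x)\in U\}$ has volume $\theta_d\to1$.

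Let $V$ be the volume of the projection of $\mathcal Q$ onto the $\xi$-space. The two lemmas, with Jensen's inequality on $A_d$ and on $\mathbb K\setminus A_d$, give

$$\log\operatorname{vol}\Xi-\frac nd\le\theta_d\log\frac{\operatorname{vol}\boldsymbol\nu^d(A_d)}{\theta_d}+(1-\theta_d)\log\frac V{1-\theta_d}.$$

Hence $\liminf_d\operatorname{vol}\boldsymbol\nu^d(A_d)\ge\operatorname{vol}\Xi$. For a sufficiently large $d$,

$$\operatorname{vol}(\Xi\setminus\boldsymbol\nu^d(\mathbb K))\le\operatorname{vol}U-\operatorname{vol}\boldsymbol\nu^d(A_d)<\varepsilon .$$

For small $\delta>0$, the left side stays below $\varepsilon$ when $\mathbb K$ is replaced by $[\delta,1-\delta]^n$. The set $\hat\Xi$ lies between two concentric cubes. So there is a coordinatewise increasing homeomorphism $\psi$ of $\mathbb R^n$ with $[\delta,1-\delta]^n\subseteq\psi(\hat\Xi)\subseteq\mathbb K$. The pair $(\hat{\boldsymbol\pi}^d\circ\psi,\boldsymbol\nu^d\circ\psi)$ is the required certificate.

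(ii)⇒(i). Proposition 1 gives admissible sets $\Xi_j$, with policies $\boldsymbol\pi^j$, such that $\operatorname{vol}(\Xi\setminus\Xi_j)<2^{-j}$. Choose $R$ with $\mathcal Q\subseteq[-R,R]^{m+n}$, and clip each component of $\boldsymbol\pi^j$ to $[-R,R]$. A subsequence converges weakly in $L_2([-R,R]^n)$. Functions of the coordinates in $\mathcal I_i$ form a closed subspace, so the limit has a version $\boldsymbol\pi\in\mathcal F(\mathcal I)$.

For each $J$, feasibility almost everywhere on $\bigcap_{j\ge J}\Xi_j$ is a closed convex condition on the policy. It therefore passes to the weak limit. As $J\to\infty$, these intersections cover $\Xi$ up to a null set. ∎

## IV. Convex Approximations

### A. Affine policies and modifiers

Let $\hat\Xi$ be convex, with support function $h$. For now $\mathcal I$ is arbitrary. Let $\mathcal S$ be the space of matrices $J=\begin{bmatrix}M\\L\end{bmatrix}\in\mathbb R^{(m+n)\times n}$ such that

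- $M_{ik}=0$ unless $k\in\mathcal I_i$;
- $L_{lk}=0$ unless $k\le l$ and $k\in\hat{\mathcal I}_l$.

Consider the convex program

$$\begin{aligned}\underset{\bar z,\ J\in\mathcal S,\ L_{kk}>0}{\text{maximize}}\quad&\sum_{k=1}^n\log L_{kk}\\ \text{subject to}\quad&g_j^T\bar z+h(J^Tg_j)\le q_j,\quad j\in[n_c].\end{aligned} \tag{3}$$

This is the affine formulation of [1, Section IV-A], with a triangular modifier and a volume objective. Each feasible point gives a certificate $x\mapsto\bar z+Jx$. If (3) is feasible, its superlevel sets are compact and its maximum is attained. Define

$$v_\triangle(\hat\Xi)=(\det L)^{1/n}v(\hat\Xi)$$

at an optimum, and set $v_\triangle=0$ if (3) is infeasible. Then $v_\triangle\le v_{\rm aff}$.

**Remark 1.** To bound $v^\star$ or $v_{\rm cert}$ by a multiple of $v_\triangle$, we may assume that some point satisfies all inequalities of $\mathcal Q$ strictly. Indeed, replacing each $q_j$ by $q_j+\delta$ does not decrease $v^\star$ or $v_{\rm cert}$. The optimizers of (3) remain bounded as $\delta\downarrow0$, so the relaxed values of $v_\triangle$ converge to the original one.

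The next lemma adapts the contact point argument behind John's theorem [7]. Its key feature is that the multipliers have zeros wherever $J$ has a free entry off the diagonal of $L$.

**Lemma 3.** *Suppose $\mathcal Q$ is strictly feasible and $(\bar z,J)$ solves (3). There are points $x_j\in\hat\Xi$ and an affine map $s$ from $\mathcal Q$ into the probability simplex of $\mathbb R^{n_c}$ such that*

$$\Phi(z):=\sum_js_j(z)x_j=b-\frac1n\left(W^uu+W^\xi\xi\right),$$

*where*

- *$W^u_{ki}=0$ if $k\in\mathcal I_i$;*
- *$W^\xi_{kl}=0$ if $k<l$ and $k\in\hat{\mathcal I}_l$;*
- *$W^\xi_{kk}=1/L_{kk}$.*

*In particular, $\Phi(\mathcal Q)\subseteq\hat\Xi$.*

*Proof.* Slater's condition holds with $M=0$ and $L$ a small multiple of the identity. The optimality conditions give multipliers $\lambda_j\ge0$ and maximizers $x_j\in\hat\Xi$ of $g_j^TJx$ such that

$$\lambda_j\left(q_j-g_j^T(\bar z+Jx_j)\right)=0,\qquad\sum_j\lambda_jg_j=0,$$

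$$\sum_j\lambda_jg_j^TJ'x_j=\sum_k\frac{L'_{kk}}{L_{kk}}\quad\text{for all }J'\in\mathcal S .$$

Set $[W^u\ W^\xi]=\sum_j\lambda_jx_jg_j^T$. Taking $J'$ with a single nonzero entry gives the three stated properties. Taking $J'=J$ gives $\sum_j\lambda_jq_j=n$. The numbers $s_j(z)=\lambda_j(q_j-g_j^Tz)/n$ therefore sum to one, and they are nonnegative on $\mathcal Q$. The formula for $\Phi$ follows with $b=\sum_j\lambda_jq_jx_j/n$. ∎

When $\hat\Xi=\mathbb B$ and there are few inputs, $\Phi(\mathcal Q)$ fills only a small part of the ball.

**Lemma 4.** *Let $S$ be a compact subset of the probability simplex of $\mathbb R^{n_c}$ whose linear span has dimension at most $\rho n$, where $\rho\ge2$. For any points $x_j\in\mathbb B$,*

$$v\Big(\Big\{\sum_js_jx_j\ \Big|\ s\in S\Big\}\Big)\le C\sqrt{\frac{\log\rho}n}\;v(\mathbb B),$$

*where $C$ is an absolute constant.*

For $n_c\le\rho n$, this is the known volume bound for polytopes with few vertices; see [11] and its references. Here $n_c$ is unrestricted. The proof is in Appendix B.

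**Theorem 2.** *Let $\mathcal I$ be nested. For every convex initial set,*

$$v^\star\le n\,v_\triangle(\hat\Xi). \tag{4}$$

*For $\hat\Xi=\mathbb B$ or $\hat\Xi=\mathbb K$, there is in addition an absolute constant $C'$ such that*

$$v^\star\le C'\sqrt{n\log(2+m/n)}\;v_\triangle(\hat\Xi). \tag{5}$$

*Proof.* By Remark 1 we may apply Lemma 3. Let $\Xi$ be admissible with policy $\boldsymbol\pi$. By (1), the component $\Phi_k$ involves only those $\xi_l$ with $l\le k$ and those $u_i$ with $\tau_i<k$. Consequently

$$\Phi_k(\boldsymbol\pi(\xi),\xi)=-\frac{\xi_k}{nL_{kk}}+f_k(\xi_{<k})$$

for Borel functions $f_k$. By Fubini's theorem, this triangular map divides volumes by $n^n\det L$, whatever the policy. It sends $\Xi$ into $\Phi(\mathcal Q)$, so

$$v(\Xi)\le n(\det L)^{1/n}\,v(\Phi(\mathcal Q)). \tag{6}$$

The inclusion $\Phi(\mathcal Q)\subseteq\hat\Xi$ now gives (4).

The span of $s(\mathcal Q)$ has dimension at most $m+n+1\le(2+m/n)n$. Lemma 4 and (6) give (5) for the ball. The ball contains a cube of size $2/\sqrt n\ge\sqrt{2/(\pi e)}\,v(\mathbb B)$. Restricting the certificate to this cube gives (5) for $\mathbb K$. ∎

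Neither bound depends on the number of states or constraints, or on the numerical data. Bound (4) covers the battery-shaped initial set of [1, Section V-B].

### B. Nonlinear policies and modifiers

The trees of Section III remove the dependence of the loss on $n$, at the price of $(d+1)^n$ scenarios.

**Theorem 3.** *Let $\mathcal I$ be nested and $v^\star>0$. Maximizing (2) over feasible trees is a convex program, and its solution gives a certificate with*

$$v(\boldsymbol\nu(\mathbb K))\ge e^{-\gamma(p)}v^\star .$$

*For $d=1$ the loss is at most $e$. For $p_j=\frac2{d+1}\sin^2\frac{\pi j}{d+1}$ it is at most $\exp(\pi^2/(d+1)^2)$.*

*Proof.* Lemma 2 shows that the program is feasible. Its superlevel sets are compact, so the maximum is attained. Lemmas 1 and 2 give the inequality, and $\gamma=1$ for $d=1$. For the stated weights, use $(\sqrt a+\sqrt b)^2\le2(a+b)$ to obtain

$$\gamma(p)\le\sum_{j=0}^d\left(\sqrt{p_{j+1}}-\sqrt{p_j}\right)^2=2-2\cos\frac\pi{d+1}\le\frac{\pi^2}{(d+1)^2}.\qquad∎$$

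**Remark 2.** The order $d^{-2}$ cannot be improved for these trees. Let $n=2$ and $\mathcal Q=\{0\}\times P$, where the polygon $P\subset\mathbb B$ approximates the disc. The points $\xi(\alpha)$ lie on $d+1$ parallel lines, so their convex hull has at most $2(d+1)$ vertices. This hull contains $\boldsymbol\nu(\mathbb K)$ and has area at most $(d+1)\sin(\pi/(d+1))=\pi-\Theta(d^{-2})$.

### C. Fixed disturbance sets

Now let $\mathcal Q$ be a polytope in the variables $(u,r,w)$. The reference is $r\in\mathbb R^n$, and the disturbance $w$ ranges over a fixed nonempty set $\mathcal W$. Because (4) does not depend on $m$, it extends to this setting.

**Corollary 1.** *Suppose the sets of reference coordinates observed by the inputs are nested. Let $\mathcal R\times\mathcal W$ be causally admissible, with $v(\mathcal R)>0$. Then every convex initial set has an affine image $\mathcal R'$ with $v(\mathcal R')\ge v(\mathcal R)/n$ such that $\mathcal R'\times\mathcal W$ admits a feasible policy in $\mathcal F(\mathcal I)$ that is affine in $r$. No regularity in $w$ is asserted.*

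*Proof.* First take a finite nonempty subset of $\mathcal W$. Introduce one copy of $u_i$ for each value of the disturbance coordinates that it observes, and impose the constraints for every $w$ in the subset. This is a nested instance in $r$, so (4) applies.

The coefficients of the resulting affine maps lie in a compact interval that depends only on $\mathcal Q$ and $\hat\Xi$. The constraints for each $w$ are closed conditions on these coefficients. So are $L_{kk}\ge0$ and $\det L\ge(v(\mathcal R)/(n\,v(\hat\Xi)))^n$. Every finite collection of these conditions can be satisfied, so by Tychonoff's theorem all of them can. Composing with the inverse of the triangular modifier gives the policy. ∎

### D. Non-nested information

For a box, affine certificates stay within a factor $n$ of all certificates, for every information structure. Without nestedness, however, the certificates themselves can be arbitrarily conservative.

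**Theorem 4.** *(a) For every $\mathcal I$, we have $v_{\rm cert}(\mathbb K)\le n\,v_\triangle(\mathbb K)$.*

*(b) If $\mathcal I$ is not nested, then $v^\star/v_{\rm cert}(\mathbb K)$ is unbounded as $\mathcal Q$ varies. So is $v^\star/v_{\rm aff}(\hat\Xi)$, for each fixed initial set.*

*Hence $v_{\rm cert}(\mathbb K)=v^\star$ holds for all $\mathcal Q$ if and only if $\mathcal I$ is nested.*

*Proof.* (a) Use Remark 1 and Lemma 3 with $\hat\Xi=\mathbb K$. Fix any certificate and any block $\Gamma$. Apart from $\xi_\Gamma$, the map $\Phi_\Gamma$ involves only

- inputs $u_i$ with $\mathcal I_i\cap\Gamma=\emptyset$;
- coordinates $\xi_l$ with $\hat{\mathcal I}_l\cap\Gamma=\emptyset$.

Let $x_\Gamma$ vary while the other coordinates of $x\in\mathbb K$ stay fixed. Then

$$\Phi_\Gamma(\hat{\boldsymbol\pi}(x),\boldsymbol\nu(x))=\text{const}-\tfrac1nW^\xi_{\Gamma\Gamma}\,\boldsymbol\nu_\Gamma(x)\in[0,1]^\Gamma .$$

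The matrix $W^\xi_{\Gamma\Gamma}$ is triangular with diagonal entries $1/L_{kk}$. So $\boldsymbol\nu_\Gamma$ sweeps a set of volume at most $\prod_{k\in\Gamma}nL_{kk}$.

This set depends only on the earlier blocks of $x$. By Proposition 1, those are determined by the earlier blocks of $\boldsymbol\nu(x)$. Applying Fubini's theorem block by block gives $\operatorname{vol}\boldsymbol\nu(\mathbb K)\le n^n\det L$.

(b) After relabeling the inputs, choose $a\in\mathcal I_1\setminus\mathcal I_2$ and $b\in\mathcal I_2\setminus\mathcal I_1$. Put $\Gamma=\mathcal I_1\cap\mathcal I_2$. For $0<\varepsilon<1$, let

$$\mathcal Q=\{0\}\times\{\xi\in\mathbb K\mid|\xi_a-\xi_b|\le\varepsilon\}.$$

Then $(v^\star)^n\ge\varepsilon$.

Consider a certificate over $\mathbb K$ and points $x,x'\in\mathbb K$ with $x_\Gamma=x'_\Gamma$. Some point of $\mathbb K$ agrees with $x$ on $\mathcal I_1$ and with $x'$ on $\mathcal I_2$. Since $\hat{\mathcal I}_a\subseteq\mathcal I_1$ and $\hat{\mathcal I}_b\subseteq\mathcal I_2$, feasibility at that point gives $|\boldsymbol\nu_a(x)-\boldsymbol\nu_b(x')|\le\varepsilon$.

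For $k\in\Gamma$ we have $\hat{\mathcal I}_k\subseteq\Gamma$, so $\xi_\Gamma$ determines $x_\Gamma$ by Proposition 1. Thus, in $\boldsymbol\nu(\mathbb K)$, fixing $\xi_\Gamma$ confines each of $\xi_a$ and $\xi_b$ to an interval of length $2\varepsilon$. It follows that $\operatorname{vol}\boldsymbol\nu(\mathbb K)\le4\varepsilon^2$.

Any initial set contains a cube $K'$. An affine certificate therefore has $\operatorname{vol}\boldsymbol\nu(\hat\Xi)\le4\varepsilon^2\operatorname{vol}\hat\Xi/\operatorname{vol}K'$. Letting $\varepsilon\to0$ proves (b). The last assertion follows from (b) and Theorem 1. ∎

## V. Worst-Case Examples

Consider a device that mixes $m$ operating points $y_1,\dots,y_m\in\mathbb R^n$ and must match a fully observed reference exactly:

$$\mathcal Q=\Big\{(u,\xi)\ \Big|\ u\ge0,\ \sum_iu_i=1,\ \xi=\sum_iu_iy_i\Big\},\qquad\mathcal I_i=[n]. \tag{7}$$

A triangulation gives a Borel policy on the convex hull of the $y_i$, so $v^\star$ is the size of this hull.

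**Lemma 5.** *If $-y_i\in\hat\Xi$ for all $i$, every affine certificate for (7) satisfies $\operatorname{tr}L\le1$.*

*Proof.* Write $u_i=\bar u_i+M_ix$. Since $\hat\Xi$ has interior, the equality constraints give $\sum_i\bar u_i=1$ and $L=\sum_iy_iM_i$. Nonnegativity at $x=-y_i$ gives $M_iy_i\le\bar u_i$. Summing over $i$ proves the claim. ∎

**Theorem 5.** *(a) For every polytopic initial set, some nested instance has $v^\star=n\,v_\triangle(\hat\Xi)>0$.*

*(b) There is an absolute constant $c>0$ such that, for all $m,n\ge1$, some nested instance has*

$$v^\star\ge c\min\left\{n,\sqrt{n\log(2+m/n)}\right\}v_{\rm aff}(\mathbb B)>0 .$$

*Proof.* (a) In (7), take the vertices of $-\hat\Xi$ as operating points. Then $v^\star=v(\hat\Xi)$. Lemma 5 and the arithmetic–geometric mean inequality give $(\det L)^{1/n}\le1/n$ in (3). Equality follows from (4).

(b) Suppose first that $m\ge2n$, and put $k=\min\{n,\lfloor\log_2(m/n)\rfloor\}$. Split the coordinates into $b=\lceil n/k\rceil\le2n/k$ groups of sizes $k_1,\dots,k_b\le k$. In (7), use all vectors that have entries $\pm k^{-1/2}$ on one group and vanish elsewhere. They lie in $\mathbb B$, and there are at most $b2^k\le m$ of them. Repeat points to obtain exactly $m$.

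Their convex hull consists of the vectors whose groupwise maximum norms sum to at most $k^{-1/2}$. Its volume is

$$\Big(\frac2{\sqrt k}\Big)^n\frac{k_1!\cdots k_b!}{n!}\ge\Big(\frac2{b\sqrt k}\Big)^n .$$

Hence $v^\star\ge\sqrt k/n$.

With full information, an affine certificate over $\mathbb B$ can be composed with an orthogonal map that makes $L$ lower triangular with positive diagonal. Lemma 5 then gives $v_{\rm aff}(\mathbb B)\le v(\mathbb B)/n$. The ratio is at least $\sqrt{nk/(2\pi e)}$, which has the required order.

If $m<2n$, take $\mathcal Q=\{0\}\times[-1,1]^n$ with full information. Every row of $L$ has norm at most one, so $|\det L|\le1$. The ratio is at least $2/v(\mathbb B)\ge\sqrt{2n/(\pi e)}$. In both cases $v_{\rm aff}(\mathbb B)>0$ by (4). ∎

## VI. Conclusion

For polytopic constraints and nested information, the sufficient conditions of [1] lose no volume, whatever the initial set. With a convex initial set, the further restriction to affine functions costs at most a factor $n$ in size. For ellipsoidal commitments, the worst-case cost has exact order $\min\{n,\sqrt{n\log(2+m/n)}\}$. For a box, nestedness is necessary and sufficient for exactness on all instances. These guarantees concern volume, and other rewards are not covered.

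## Appendix A: Proofs for Section III

*Proof of Lemma 1.* The hat functions are nonnegative and sum to one. Hence the interpolant takes values in $\mathcal Q$ and inherits the dependence pattern of the tree. For $t_{j-1}<x_k<t_j$,

$$\partial_k\boldsymbol\nu_k(x)=\sum_{\alpha_{<k}}\beta_{\alpha_{<k}}(x_{<k})\,\frac{\ell_k(\alpha_{<k},j)}{p_j}>0 .$$

Let $c(x)$ be the coordinatewise projection onto $\mathbb K$. Extend the two maps by $\hat{\boldsymbol\pi}(c(x))$ and $\boldsymbol\nu(c(x))+x-c(x)$. The extended modifier is increasing triangular, so we obtain a certificate.

Apply concavity of the logarithm to the displayed average, integrate over $\mathbb K$, and sum over $k$. This gives the first inequality. The second follows from Jensen's inequality and $\operatorname{vol}\boldsymbol\nu(\mathbb K)=\int_{\mathbb K}\det\nabla\boldsymbol\nu$. ∎

*Proof of Lemma 2.* We divide the proof into three steps.

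**A scalar inequality.** We claim that, for $a,b>0$ and $|\eta|\le1$,

$$\int_0^1\log((1-t)a+tb)\,dt\ge\frac{1-\eta}2\log a+\frac{1+\eta}2\log b-\eta^2. \tag{8}$$

The case $a=b$ is clear. Otherwise, by scaling and symmetry, take $a=e^{-\sigma}$ and $b=e^\sigma$ with $\sigma>0$. The claim becomes $\sigma\coth\sigma-1\ge\eta\sigma-\eta^2$.

If $\sigma\ge2$, the right side is at most $\sigma-1$, and the claim holds. If $\sigma\le2$, the right side is at most $\sigma^2/4$. It then suffices to show that

$$\sigma\cosh\sigma-(1+\sigma^2/4)\sinh\sigma\ge0 .$$

The derivative of this expression is $\frac\sigma4\cosh\sigma\,(2\tanh\sigma-\sigma)$, which is first positive and then negative. The minimum on $[0,2]$ is therefore at an endpoint, where the values are $0$ and $2e^{-2}$. This proves (8).

With the convention $0\log0=0$, (8) also holds, with equality, for $(a,\eta)=(0,1)$ and for $(b,\eta)=(0,-1)$.

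**One coordinate.** Let $f$ be a bounded probability density on $\mathbb R$ with bounded support. Write $F$ for its distribution function and $H(f)=-\int f\log f$ for its entropy. Let $a_j$ be the average of its quantile function over $\Delta_j$. We claim that $a_j>a_{j-1}$ and

$$\sum_{j=1}^dp_j\log\frac{a_j-a_{j-1}}{p_j}\ge H(f)-\gamma(p). \tag{9}$$

Let $G_j$ be the distribution function of the uniform law on $\Delta_j$, and put $\kappa_j=G_{j-1}-G_j$. The distribution function $G_j\circ F$ has mean $a_j$. Hence

$$a_j-a_{j-1}=\int_{\mathbb R}\kappa_j(F(y))\,dy,$$

which is positive because $F$ is continuous.

Put $\lambda_j=p_j/(a_j-a_{j-1})$ for $j\in[d]$, and $\lambda_0=\lambda_{d+1}=0$. With $\kappa=\sum_{j=1}^d\lambda_j\kappa_j$, the function $\kappa\circ F$ is a probability density. Nonnegativity of relative entropy gives

$$H(f)\le-\int f\log(\kappa\circ F)=-\int_0^1\log\kappa .$$

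On $\Delta_j$, the function $\kappa$ runs linearly from $\lambda_j$ to $\lambda_{j+1}$. Apply (8) there with $\eta_j=(p_{j+1}-p_j)/(p_{j+1}+p_j)$, multiply by $\omega_j$, and sum over $j$. Since $\sum_j\omega_j\eta_j^2=\gamma(p)$, the result is

$$\int_0^1\log\kappa\ge\sum_{j=1}^dp_j\log\lambda_j-\gamma(p).$$

This proves (9).

**All coordinates.** Let $f_k(\cdot\mid\xi_{<k})$ be the conditional densities of the uniform distribution on $\Xi$. For almost every history they are bounded and have bounded support. Define $T_k(x)$ recursively as the $x_k$-quantile of $f_k(\cdot\mid T_{<k}(x))$. If $X$ is uniform on $\mathbb K$, then $T(X)$ is uniform on $\Xi$.

The cell averages of $(\boldsymbol\pi\circ T,T)$ lie in $\mathcal Q$ by convexity. They have the required dependence pattern because $T$ is triangular, (1) holds, and the cells are products.

For each $X_{<k}$, apply the previous step to $f_k(\cdot\mid T_{<k}(X))$. The increment $\ell_k(\alpha_{<k},j)$ is the average of the resulting $a_j-a_{j-1}$ over $X_{<k}\in\Delta_{\alpha_{<k}}$, so it is positive. Jensen's inequality and (9) give

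$$\Psi\ge\sum_{k=1}^n\mathbb E\,H\big(f_k(\cdot\mid T_{<k}(X))\big)-n\gamma(p).$$

All marginal densities are bounded with bounded support, so their entropies are finite. By the chain rule for entropy, the sum equals $\log\operatorname{vol}\Xi$. ∎

## Appendix B: Proof of Lemma 4

We use Lewis's change of density [12]. Combining it with covering estimates is a method of Bourgain, Lindenstrauss and Milman [13]. We also use two standard facts [14], in which $G$ is a standard Gaussian vector.

- *Sudakov's inequality.* If $P$ points $y$ of a Euclidean space have mutual distances at least $\delta$, then $\delta\sqrt{\log P}\le c_0\,\mathbb E\max_yy^TG$, with $c_0$ absolute.
- *Urysohn's inequality.* A compact convex $Y\subset\mathbb R^n$ satisfies $v(Y)/v(\mathbb B)\le\mathbb E\max_{y\in Y}y^TG\,/\,\mathbb E|G|$. Here $\mathbb E|G|\ge\sqrt{n/2}$.

**Change of density.** Let $E$ be the span of $S$ and $D=\dim E$. Delete the coordinates that vanish on $E$, and write $E=\{(a_j^Ty)_j\mid y\in\mathbb R^D\}$ with $a_j\ne0$. We may choose this parameterization so that

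$$\sum_j\frac{a_ja_j^T}{|a_j|}=I_D .$$

To see this, minimize $\sum_j|Aa_j|$ over $\det A=1$, apply the Lagrange condition to the vectors $Aa_j$, and rescale.

The numbers $\mu_j=|a_j|/D$ sum to one. Define $\|s\|_\mu^2=\sum_js_j^2/\mu_j$ and $\Theta s=\sum_js_ja_j/|a_j|$. For $s=(a_j^Ty)_j$ we have $\Theta s=y$, and therefore

$$\|s\|_\mu=\sqrt D\,|\Theta s|,\qquad s\in E. \tag{10}$$

**A width estimate.** For $R\ge2$, let $S_R=\{s\in E\mid\|s\|_1\le2,\ \|s\|_\mu\le R\}$. Let $y_j$ be vectors of norm at most one in any Euclidean space. For $s\in S_R$ and $t>0$, the Cauchy–Schwarz inequality gives

$$\sum_js_jy_j^TG\le2t+R\Big(\sum_j\mu_j\big(|y_j^TG|-t\big)_+^2\Big)^{1/2}.$$

Shifting the Gaussian density shows that $\mathbb E(|y_j^TG|-t)_+^2\le e^{-t^2/2}$. With $t=2\sqrt{\log R}$, we obtain

$$\mathbb E\max_{s\in S_R}\sum_js_jy_j^TG\le4\sqrt{\log R}+1\le6\sqrt{\log R}. \tag{11}$$

**Covering.** Let $\mathcal N(R)$ be the least number of $\|\cdot\|_\mu$-balls of radius $R$, centered in $S$, that cover $S$. The part of $S$ within distance $2R$ of a point $s^0\in S$ lies in $s^0+S_{2R}$.

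Take a maximal $R$-separated subset of this part, with cardinality $P$. By (10), its image under $\Theta$ is $R/\sqrt D$-separated. Sudakov's inequality and (11), with $y_j=a_j/|a_j|$, give

$$\log P\le c_1D\,\frac{\log(2R)}{R^2}\le\frac{c_1D}R$$

for an absolute constant $c_1$. Thus $\log\mathcal N(R)\le\log\mathcal N(2R)+c_1D/R$. Since $\mathcal N(R)=1$ for large $R$, summing over $R=\rho,2\rho,4\rho,\dots$ yields

$$\log\mathcal N(\rho)\le2c_1D/\rho\le2c_1n .$$

**Volume.** The set in the lemma is covered by at most $e^{2c_1n}$ translates of $Y=\{\sum_js_jx_j\mid s\in S_\rho\}$. Urysohn's inequality and (11), with $y_j=x_j$, give $v(Y)\le6\sqrt{2\log\rho/n}\;v(\mathbb B)$. The lemma follows with $C=6\sqrt2\,e^{2c_1}$. ∎
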